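\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{On Holonomy and Smooth Foliated Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the transport of regular densities along the leaves of a smooth foliation of a closed manifold, in any dimension and codimension. We prove that such transport is possible without loss of derivatives in the $L^1$ scale, subject to finitely many linear conditions, if and only if every nonzero conormal covector is shortened by the holonomy of some leafwise path. For these foliations, finitely many distributions classify smooth volumes up to leafwise isotopy and decide whether the foliated transport cost is finite. Their number does not increase under small perturbations. Finally, we approximate every minimal foliation with a handle in a leaf without holonomy by foliations along which any smooth probability volume can be carried to any other, and for which this property is stable.
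\end{abstract}

\maketitle

\section{Introduction}

The first question about a constrained transport problem is which measures can be moved onto which. On a closed connected manifold with no constraint, Moser's theorem says that total mass is the only invariant of a smooth volume \cite{Mos65}. The same holds when velocities must lie in a bracket-generating distribution \cite{KL09}. Ledesma, Possobon and Rodrigues \cite{LPR26} recently developed the opposite case, in which mass must stay in the leaves of a foliation. They assume that the leaves are parametrized by a standard Borel space, and show that transport is then possible exactly when the transverse marginals agree. In positive codimension this is an infinite family of conditions. As they point out, their assumption excludes basic foliations from dynamics. In this work we consider all smooth foliations, and we ask when only finitely many conditions remain.

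The mechanism can be seen on a density that oscillates rapidly across the leaves. A short motion along the leaves displaces the oscillation but does not remove it. Along a longer path, however, neighboring leaves may drift apart in the direction of the oscillation, and its wavelength then grows. If this can be arranged for every position and every direction, then repeating the operation brings all oscillations to a fixed scale, where there is room for only finitely many modes. The path may depend on the direction, so there is no need to expand transverse volume.

Throughout the paper, $X$ is a closed connected Riemannian manifold of dimension $n$, with normalized volume $m$, and $\F$ is a $C^\infty$ foliation of dimension $k\geq1$ and codimension $\ell\geq1$. A covector is \emph{conormal} if it vanishes on the tangent space of the leaf. A leafwise path $\alpha$ carries a conormal covector $\xi$ at $\alpha(0)$ to a conormal covector $h_\alpha\xi$ at $\alpha(1)$, by linear holonomy. We call $\F$ \emph{cocontracting} if for every conormal $\xi\neq0$ there is a leafwise path $\alpha$ with
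\[
|h_\alpha\xi|<|\xi|.
\]

We measure regularity in the scale built on $L^1$, the norm of mass. Let $B^s$ be the Besov space $B^s_{1,1}(X)$, which for noninteger $s>0$ is the Sobolev space of functions with $s$ derivatives in $L^1$. For $s>n$, we say that transport along $\F$ is \emph{lossless of order $s$} if there is a subspace $E\subset B^s$ of finite codimension with the following property. Any two positive probability densities $\rho_0,\rho_1\in B^s$ with $\rho_1-\rho_0\in E$ are joined by a solution of the foliated continuity equation
\[
\partial_t\rho_t+\dv(\rho_tv_t)=0,\qquad v_t\text{ tangent to }\F,
\]
whose momentum $t\mapsto\rho_tv_t$ belongs to $L^1([0,1];B^s)$. Our main result identifies this analytic property with the condition on holonomy.

\begin{maintheorem}\label{A}
For a smooth foliation $\F$ of a closed connected manifold of dimension $n$, the following are equivalent.
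\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\F$ is cocontracting.
\item Transport along $\F$ is lossless of some order $s>n$.
\item Transport along $\F$ is lossless of every sufficiently large order.
\end{enumerate}
\end{maintheorem}

Theorem \ref{A} follows from Lemma \ref{lem:linear} and Theorems \ref{thm:solve} and \ref{thm:converse}. It makes no assumption on the density or growth of the leaves, or on invariant measures. The restriction on the loss of derivatives is needed for the converse, as Example \ref{ex:linear} shows.

We next describe the conditions that remain. A \emph{volume} is a probability measure with a smooth positive density, and we identify it with that density. A \emph{leafwise diffeomorphism} is the time-one map of a smooth time-dependent vector field tangent to $\F$. A \emph{first integral} is a distribution $u$ such that $Yu=0$ for every smooth field $Y$ tangent to $\F$, and $\I(\F)$ is the space of real first integrals. As in \cite{LPR26}, we set
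\[
W_{2,\F}^2(\mu,\nu):=\inf_{\gamma\in\Pi_\F(\mu,\nu)}\int_{X\times X}d_{\mathcal L}^2\,d\gamma .
\]
Here $\Pi_\F(\mu,\nu)$ is the set of foliated transport plans, the couplings concentrated on pairs of points in a common leaf, and $d_{\mathcal L}$ is the distance within the leaves.

\begin{maintheorem}\label{B}
Let $\F$ be a cocontracting smooth foliation of a closed connected manifold. Then $\I(\F)$ has finite dimension, and the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A volume $\mu$ is carried to a volume $\nu$ by a leafwise diffeomorphism if and only if $\langle u,\mu\rangle=\langle u,\nu\rangle$ for every $u\in\I(\F)$.
\item There is a subspace $\I_2\subset\I(\F)$ such that two volumes satisfy $W_{2,\F}(\mu,\nu)<+\infty$ if and only if $\langle u,\mu\rangle=\langle u,\nu\rangle$ for every $u\in\I_2$.
\item $\F$ has at most $\dim\I(\F)$ ergodic components with respect to $m$.
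\item Every foliation $\F'$ sufficiently $C^\infty$-close to $\F$ is cocontracting, and $\dim\I(\F')\leq\dim\I(\F)$.
\end{enumerate}
\end{maintheorem}

We say that $\F$ has the \emph{Moser property} if any two volumes are related by a leafwise diffeomorphism. By Theorem \ref{B}, a cocontracting foliation whose first integrals are constant has this property, and so do all nearby foliations. Our last result gives two sources of such foliations. We call $\F$ \emph{expanding} if each point is the origin of one leafwise path that shortens all nonzero conormal covectors at that point. A \emph{handle} in a leaf is a closed connected two-sided hypersurface that does not separate the leaf.

\begin{maintheorem}\label{C}
Let $\F$ be a smooth foliation of a closed connected manifold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\F$ is expanding, then two volumes that admit a foliated transport plan are related by a leafwise diffeomorphism. If $\F$ also has a dense leaf, it has the Moser property.
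\item If all leaves are dense and some leaf without holonomy has a handle, then $\F$ is a $C^\infty$ limit of cocontracting foliations with only constant first integrals. If moreover $\ell\geq2$ and $\F$ has a smooth invariant transverse volume, the approximating foliations can be chosen to have one too.
\end{enumerate}
\end{maintheorem}

The foliations produced in (ii) remain ergodic, and keep the Moser property, under all small smooth perturbations, whether or not these preserve a transverse volume. The diffeomorphisms that we construct give plans of finite cost. We do not claim that they are optimal.

\medskip

\noindent\emph{Related work.} The nonholonomic Moser theorem of Khesin and Lee \cite{KL09} rests on the hypoellipticity of a sub-Laplacian, which fails for an integrable distribution. The foliated Moser lemma \cite{HMS89} reduces the equivalence of leafwise volume forms to a question of leafwise cohomology, and Haefliger \cite{Hae80} expressed the top cohomology in terms of holonomy. The invariant distributions dual to it have been computed mainly in homogeneous cases. They form a finite-dimensional space for cocompact Fuchsian groups \cite{HL83} and an infinite-dimensional one for horocycle flows \cite{FF03}. See \cite{Asa10} for a survey, and \cite{Dam13} for finiteness results that assume global hypoellipticity. We know of no earlier necessary and sufficient condition, valid for all smooth foliations, for solvability up to finitely many obstructions.

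Our proof of sufficiency uses an inequality of Lasota--Yorke type \cite{LY73}, obtained by the dyadic and conical decomposition of Baladi and Tsujii \cite{BT07}. The closest work is that of DeWitt and Dolgopyat \cite{DD25}. For conservative random diffeomorphisms that expand covectors on average, they prove an essential spectral gap on Sobolev spaces of small index, and deduce that there are finitely many ergodic components and that mixing is stable. There the diffeomorphism is drawn independently of the covector. Here it is chosen according to the covector, which is why one path per covector suffices and why the estimate holds in high regularity. The proof of necessity uses slowly varying cutoffs along an orbit, a device familiar from Ma\~n\'e's work \cite{Man77} and from weighted shift operators \cite{AL94}.

The ergodicity contained in Theorem \ref{C}(i) is not new. It goes back to Sullivan's expansion argument, see \cite{DKN09}, and for higher dimensions see \cite{BFMS17,BF20}. What is added is the smooth transport. Stably ergodic group actions were constructed in \cite{DK07,FNR21,DD25}. Adding holonomy along handles is a standard operation, used for instance by Meigniez \cite{Mei17} to make leaves dense.

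\medskip

There are three further sections. In Section \ref{sec:div} we reduce lossless transport to a divergence equation. Proposition \ref{prop:parametrix} solves it up to a smoothing operator, Theorem \ref{thm:solve} identifies the obstructions, and Theorem \ref{thm:converse} proves the converse. Section \ref{sec:moser} contains the proof of Theorem \ref{B} and an example with a singular obstruction. In Section \ref{sec:examples} we prove the two parts of Theorem \ref{C}, as Theorems \ref{thm:expanding} and \ref{thm:perturb}, and illustrate them with weak stable foliations and perturbations of a product.

\section{The divergence equation}\label{sec:div}

Moser's method joins two positive densities by linear interpolation and looks for a momentum $Y$ that does not depend on time. The continuity equation then becomes $\dv Y=\rho_0-\rho_1$. Without constraints, one takes for $Y$ a gradient and inverts the Laplacian. When $Y$ must be tangent to $\F$, the corresponding operator is not elliptic, and we use holonomy in its place.

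We denote by $\mathfrak X(\F)$ the smooth vector fields tangent to $\F$, and by $\nabla_\F$ the leafwise gradient. Foliations are close in the $C^\infty$ topology if their tangent plane fields are. We use two classical facts \cite{EMT77,CC00}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The union of the leaves without holonomy is dense in $X$.
\item Let $D$ be a connected, open and relatively compact subset of a leaf without holonomy. Then there are a ball $T\subset\R^\ell$ centered at $0$ and an open embedding $\Psi:D\times T\to X$, with $\Psi(y,0)=y$, that maps each $D\times\{z\}$ into a leaf.
\end{enumerate}

For a diffeomorphism $g$, we write $g_*f$ for the density of the push-forward of $fm$. Let $(g_t)_{t\in[0,1]}$ be the isotopy generated by fields $Y_t\in\mathfrak X(\F)$, and let $g=g_1$. Integrating $\partial_t(g_{t*}f)=-\dv\bigl((g_{t*}f)Y_t\bigr)$ gives
\begin{equation}\label{eq:homotopy}
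f-g_*f=\dv Q_gf,\qquad Q_gf:=\int_0^1(g_{t*}f)\,Y_t\,dt .
\end{equation}
The pairing of distributions and functions extends $\int uf\,dm$, so $\I(\F)$ is the annihilator of $\dv\mathfrak X(\F)$. By \eqref{eq:homotopy} in one direction, and by differentiating flows in the other, a distribution is a first integral if and only if it is invariant under all leafwise diffeomorphisms.

The leafwise diffeomorphisms form a group, which acts on $\xi\in T_x^*X$ by $g\cdot\xi:=\xi\circ(d_xg)^{-1}$. If $\xi$ is conormal, then $g\cdot\xi=h_\alpha\xi$ for the path $\alpha(t)=g_t(x)$, and every smooth leafwise path arises in this way. This allows us to restate cocontraction on the whole cotangent bundle.

\begin{lemma}\label{lem:finite}
If $\F$ is cocontracting, then for every $\varepsilon>0$ there is a finite set $G$ of leafwise diffeomorphisms such that $\min_{g\in G}|g\cdot\xi|<\varepsilon|\xi|$ for every nonzero $\xi\in T^*X$.
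\end{lemma}

\begin{proof}
Each nonzero conormal covector is shortened by a leafwise diffeomorphism, by hypothesis. If $\xi\in T_x^*X$ is not conormal, choose $Y\in\mathfrak X(\F)$ with $\xi(Y(x))=1$, and a function $\varphi$ with $\varphi(x)=0$ and $d_x\varphi=\xi$. The field $\varphi Y$ vanishes at $x$, and its linearization $A$ satisfies $\xi\circ A=\xi$. Its time-one map therefore sends $\xi$ to $e^{-1}\xi$. By compactness of the unit cotangent bundle, there are a finite set $G_0$ and $\theta<1$ such that $\min_{g\in G_0}|g\cdot\xi|\leq\theta|\xi|$ for all $\xi$. Let $G$ consist of the products of $r$ elements of $G_0$, where $\theta^r<\varepsilon$.
\end{proof}

We now fix the norms. Let $1=\sum_{j\geq0}\psi_j$ be a standard radial dyadic partition of unity on $\R^n$. Thus $\psi_0$ is supported in $\{|\xi|\leq2\}$ and, for $j\geq1$, $\psi_j(\xi)=\psi(2^{-j}\xi)$ with $\psi$ supported in $\{1/2\leq|\xi|\leq2\}$. Let $\Delta_j:=\psi_j(D)$ be the corresponding Fourier multipliers. Choose finitely many charts $\kappa_p$, each extending to a neighborhood of the closure of its domain, and a subordinate partition of unity $\theta_p$. Let $f_p$ be the Lebesgue density of $(\kappa_p)_*(\theta_pfm)$, and set
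\[
\|f\|_s:=\sum_p\sum_{j\geq0}2^{js}\|\Delta_jf_p\|_{L^1(\R^n)},\qquad s>0 .
\]
This is the norm of $B^s$. We fix $K\geq1$ such that, in each chart, the Euclidean and Riemannian norms of covectors differ by a factor of at most $K$. The space $B^s(T\F)$ of tangent fields is normed componentwise, after embedding $TX$ isometrically in a trivial bundle.

We use the following standard properties \cite{Tri92}. Smooth functions are dense in $B^s$. Diffeomorphisms and smooth multipliers act boundedly on it. The inclusion $B^t\subset B^s$ is compact for $t>s$, and $B^s\subset C^0(X)$ for $s>n$. Finally, $B^\infty:=\bigcap_sB^s$ is $C^\infty(X)$ with its usual topology. For $0<s\leq\infty$, define
\[
E_s:=\{f\in B^s: f=\dv Y\text{ for some }Y\in B^s(T\F)\}.
\]

\begin{lemma}\label{lem:linear}
For $n<s<\infty$, transport along $\F$ is lossless of order $s$ if and only if $E_s$ has finite codimension in $B^s$.
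\end{lemma}

\begin{proof}
If $\rho_0-\rho_1=\dv Y$, then $\rho_t=(1-t)\rho_0+t\rho_1$ and $v_t=Y/\rho_t$ solve the continuity equation with momentum $Y$. So if $E_s$ has finite codimension we may take $E=E_s$. Conversely, let $E$ be as in the definition, and let $f\in E$ have mean zero. For small $\varepsilon>0$, both $1$ and $1+\varepsilon f$ are positive probability densities. Integrating the continuity equation between them gives $\varepsilon f=-\dv\int_0^1\rho_tv_t\,dt$, so $f\in E_s$.
\end{proof}

The next proposition is the main step. We split a density according to position and frequency direction, and move each piece by a diffeomorphism that lowers its frequency.

\begin{proposition}\label{prop:parametrix}
Let $\F$ be cocontracting. There are $s_0>n$, constants $C_t$ and a $C^\infty$-neighborhood $\mathcal U$ of $\F$ with the following property. Every foliation $\F'\in\mathcal U$ is cocontracting and admits linear operators $S$ and $R$, defined on $B^{s_0}$, such that
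\[
f=\dv Sf+Rf .
\]
The operator $S$ is bounded from $B^s$ to $B^s(T\F')$ for every $s\geq s_0$, and $\|Rf\|_t\leq C_t\|f\|_{s_0}$ for every $t>0$.
\end{proposition}

\begin{proof}
\noindent\emph{Step 1: decomposition.} Let $G$ be given by Lemma \ref{lem:finite} with $\varepsilon=1/(16K^2)$. For each $p$, choose finitely many smooth functions $0\leq\beta\leq1$, compactly supported in the image of $\kappa_p$, whose sum is $1$ on $\kappa_p(\supp\theta_p)$. Choose also a finite smooth partition of unity of $\R^n\setminus\{0\}$ by even functions $\sigma$, homogeneous of degree zero. Write $\iota=(p,\beta,\sigma)$. By a Lebesgue number argument, these partitions can be taken so fine that for each $\iota$ a single $g_\iota\in G$ shortens, by a factor less than $\varepsilon$, all covectors represented in the chart $\kappa_p$ by $\supp\beta\times\supp\sigma$. For an integer $J\geq1$ to be chosen, set
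\[
A_\iota f:=(\kappa_p^{-1})_*\Bigl(\beta\,\sigma(D)\sum_{j\geq J}\Delta_jf_p\Bigr),\qquad
Pf:=\sum_{p,\beta}(\kappa_p^{-1})_*\Bigl(\beta\sum_{j<J}\Delta_jf_p\Bigr).
\]
Then $f=Pf+\sum_\iota A_\iota f$. Each $A_\iota$ is bounded on every $B^s$, and $P$ maps $L^1$ continuously into $C^\infty$. Define
\[
Lf:=\sum_\iota(g_\iota)_*A_\iota f .
\]
By \eqref{eq:homotopy},
\begin{equation}\label{eq:IL}
f-Lf=Pf+\dv\sum_\iota Q_{g_\iota}A_\iota f .
\end{equation}

\medskip
\noindent\emph{Step 2: the estimate.} We claim that, for $s\geq1$,
\begin{equation}\label{eq:LY}
\|Lf\|_s\leq\frac{M}{2^s-1}\,\|f\|_s+M_s2^{-J}\|f\|_1,
\end{equation}
where $M$ depends neither on $s$ nor on $J$, and $M_s$ does not depend on $J$. Here $\|\cdot\|_1$ is the norm of $B^1$.

Fix $\iota=(p,\beta,\sigma)$ and a second chart $\kappa_{p'}$. Put $\Phi:=\kappa_{p'}\circ g_\iota\circ\kappa_p^{-1}$ and $w:=\beta\cdot(\theta_{p'}\circ g_\iota\circ\kappa_p^{-1})$. The function $w$ is compactly supported in the domain of $\Phi$, and $0\leq w\leq1$. By the choice of $\varepsilon$,
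\begin{equation}\label{eq:cone}
|(d_y\Phi)^{-\mathsf T}\xi|\leq|\xi|/16\qquad\text{for }y\in\supp w,\ \xi\in\supp\sigma .
\end{equation}
Let $\tilde\psi$ be smooth and radial, equal to $1$ on $\supp\psi$ and supported in $\{1/4\leq|\xi|\leq4\}$. Set $\sigma_j(\xi):=(\sigma\tilde\psi)(2^{-j}\xi)$. Then
\[
\Delta_i\bigl((g_\iota)_*A_\iota f\bigr)_{p'}=\sum_{j\geq J}T_{ij}\Delta_jf_p,\qquad
T_{ij}h:=\Delta_i\Phi_*\bigl(w\,\sigma_j(D)h\bigr).
\]
The convolution kernels of $\Delta_i$ and $\sigma_j(D)$ are uniformly bounded in $L^1$, and $\Phi_*$ preserves $L^1$ norms. Hence $\|T_{ij}\|_{L^1\to L^1}\leq C$ for all $i$ and $j$.

For $i\geq j\geq1$ there is a much better bound. The kernel of $T_{ij}$ is
\[
T_{ij}(x,z)=(2\pi)^{-2n}\iint e^{\ii(x\cdot\eta-z\cdot\xi)}\psi_i(\eta)\sigma_j(\xi)\,V(\eta,\xi)\,d\eta\,d\xi,
\]
where
\[
V(\eta,\xi):=\int e^{\ii(y\cdot\xi-\Phi(y)\cdot\eta)}w(y)\,dy .
\]
The gradient of the last phase is $(d_y\Phi)^{\mathsf T}\bigl((d_y\Phi)^{-\mathsf T}\xi-\eta\bigr)$. On the support of the integrand we have $|\eta|\geq2^{i-1}$, while \eqref{eq:cone} gives $|(d_y\Phi)^{-\mathsf T}\xi|\leq2^{j-2}\leq2^{i-2}$. So the gradient has norm at least $c2^i$, and all derivatives of the phase in $y$ are $O(2^i)$. Integration by parts in $y$ shows that $V$ and its derivatives in $\eta$ are $O(2^{-Ni})$ for every $N$. Integration by parts in $\eta$ then gives
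\[
|T_{ij}(x,z)|\leq C_N2^{-Ni}(1+|x|)^{-n-1}.
\]
Therefore $\|T_{ij}\|_{L^1\to L^1}\leq C_N'2^{-Ni}$ for $i\geq j$. Using the first bound for $i<j$, and the second with $N>s$ for $i\geq j$, we get
\[
\sum_{i\geq0}2^{is}\|T_{ij}\|_{L^1\to L^1}\leq C\,\frac{2^{js}}{2^s-1}+C_s'' .
\]
Multiplying by $\|\Delta_jf_p\|_{L^1}$ and summing over $j\geq J$, $\iota$ and $p'$ proves \eqref{eq:LY}.

\medskip
\noindent\emph{Step 3: iteration.} Choose $s_0>n$ with $M/(2^{s_0}-1)\leq1/4$, and then $J$ with $M_{s_0}2^{-J}\leq1/4$. The norm of $L$ on $B^{s_0}$ is then at most $1/2$. For $s\geq s_0$, inequality \eqref{eq:LY} gives
\[
\|L^{r+1}f\|_s\leq\tfrac14\|L^rf\|_s+M_s2^{-r}\|f\|_{s_0},
\]
and by induction $\|L^rf\|_s\leq(1+4M_s)2^{-r}\|f\|_s$. Thus $H:=\sum_{r\geq0}L^r$ is a bounded inverse of $\Id-L$ on every $B^s$ with $s\geq s_0$. Applying \eqref{eq:IL} to $Hf$, we obtain the assertion for $\F$, with
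\[
S:=\sum_\iota Q_{g_\iota}A_\iota H,\qquad R:=PH,\qquad C_t:=2\|P\|_{B^{s_0}\to B^t}.
\]

\medskip
\noindent\emph{Step 4: nearby foliations.} For $\F'$ near $\F$, project the fields generating each $g_\iota$ orthogonally onto $T\F'$. This gives leafwise diffeomorphisms $g'_\iota$ of $\F'$, which tend to $g_\iota$ in $C^\infty$ as $\F'\to\F$. The strict inequalities of Step 1 persist by compactness, so $\F'$ is cocontracting and the same partitions can be used. The constant $M$ is unchanged. The constant $M_{s_0}$ depends only on bounds for finitely many derivatives of the $g_\iota'$ and their inverses, so it can be taken uniform on a neighborhood $\mathcal U$. Choosing $J$ for this uniform value, we get the same $s_0$, $P$ and $C_t$ on all of $\mathcal U$.
\end{proof}

\begin{theorem}\label{thm:solve}
Let $\F$ be cocontracting. Then $\I(\F)$ has finite dimension and its elements extend continuously to $B^{s_0}$. Moreover, for $s_0+1\leq s\leq\infty$,
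\[
E_s=\{f\in B^s:\langle u,f\rangle=0\text{ for every }u\in\I(\F)\}.
\]
\end{theorem}

\begin{proof}
If $f$ is smooth, so is $Sf$. Hence $\langle u,f\rangle=\langle u,Rf\rangle$ for $u\in\I(\F)$. It follows that $u$ extends to $B^{s_0}$ and is fixed by the adjoint of the compact operator $R$. This proves that $\I(\F)$ has finite dimension.

If $f=\dv Y$ with $Y\in B^s(T\F)$, approximate $Y$ in $B^s$ by fields in $\mathfrak X(\F)$. Their divergences converge to $f$ in $B^{s_0}$, so every first integral vanishes on $f$.

For the other inclusion, note that $E_s\supset(\Id-R)B^s$. For $s<\infty$, the latter space is closed and of finite codimension, because $R$ is compact on $B^s$. The same holds for $s=\infty$, since $R$ is smoothing and therefore $(\Id-R)B^\infty=B^\infty\cap(\Id-R)B^{s_0}$. Hence $E_s$ is closed. A continuous functional that vanishes on $E_s$ vanishes on $\dv\mathfrak X(\F)$, and so is a first integral. The Hahn--Banach theorem finishes the proof.
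\end{proof}

We turn to the converse. It is proved by testing the equation on oscillating functions, whose norms are estimated in the next lemma. The dual estimate involves only the supremum of the amplitude, and not the size of its support. This is where the choice of the $L^1$ scale matters, and it is why the growth of the leaves plays no role.

\begin{lemma}\label{lem:osc}
For each $s>0$ there is a constant $C$ with the following property. Let $a\in C^\infty(X)$, and let $\varphi$ be a real smooth function defined near $\supp a$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $|d\varphi|\leq2$ on $\supp a$, then $\limsup_{\lambda\to\infty}\lambda^{-s}\|ae^{\ii\lambda\varphi}\|_s\leq C\|a\|_{L^1}$.
\item If $|d\varphi|\geq1/2$ on $\supp a$, then $\limsup_{\lambda\to\infty}\lambda^{s}\|ae^{\ii\lambda\varphi}\|_{(B^s)^*}\leq C\|a\|_{L^\infty}$.
\end{enumerate}
\end{lemma}

\begin{proof}
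(i) Let $h:=(ae^{\ii\lambda\varphi})_p$. In the chart, the gradient of $\varphi$ has norm at most $2K$ on $\supp h$. By integration by parts, $\hat h$ and its derivatives are $O(|\eta|^{-N})$ on $\{|\eta|\geq4K\lambda\}$, for every $N$. Hence the blocks with $2^{j-1}\geq4K\lambda$ contribute $o(1)$ to the norm. Each remaining block satisfies $\|\Delta_jh\|_{L^1}\leq C\|a\|_{L^1}$, and their weights $2^{js}$ have sum at most $C\lambda^s$.

(ii) We can write $\int ae^{\ii\lambda\varphi}f\,dm=\sum_p\int h^pf_p\,dy$, where $h^p$ is the product of $(ae^{\ii\lambda\varphi})\circ\kappa_p^{-1}$ with a fixed cutoff between $0$ and $1$. Since $\Delta_i\Delta_j=0$ for $|i-j|>1$, the dual norm is at most
\[
C\max_p\,\sup_j\,2^{-js}\|\Delta_jh^p\|_{L^\infty}.
\]
The gradient of $\varphi$ now has norm at least $1/(2K)$. So the Fourier transform of $h^p$ is $O(\lambda^{-N})$ on $\{|\eta|\leq\lambda/(4K)\}$, and the blocks with $2^{j+1}\leq\lambda/(4K)$ contribute $o(\lambda^{-s})$. For the other blocks, $2^{-js}\leq C\lambda^{-s}$ and $\|\Delta_jh^p\|_{L^\infty}\leq C\|a\|_{L^\infty}$.
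\end{proof}

\begin{theorem}\label{thm:converse}
If $E_s$ has finite codimension in $B^s$ for some $0<s<\infty$, then $\F$ is cocontracting.
\end{theorem}

\begin{proof}
Let $Z$ be a finite-dimensional complement of $E_s$. The fields $Y\in B^s(T\F)$ with $\dv Y\in B^s$ form a Banach space in the graph norm. By the open mapping theorem, there is $C_0$ such that every $f\in B^s$ can be written as
\begin{equation}\label{eq:open}
f=\dv Y+z,\qquad z\in Z,\qquad\|Y\|_s+\|z\|_s\leq C_0\|f\|_s ,
\end{equation}
with $Y$ tangent to $\F$. We apply this to complex functions as well. Suppose that $\F$ is not cocontracting, so that some unit conormal covector $\xi_0$ satisfies $|h_\alpha\xi_0|\geq1$ for all $\alpha$. Fix $r\geq1$.

\medskip
\noindent\emph{Step 1: a leaf without holonomy.} For $v\in T\F$, let $\alpha_v:[0,1]\to X$ be the leafwise geodesic with initial velocity $v$. The covector $h_{\alpha_v}\xi$ depends continuously on $(v,\xi)$. By compactness, every unit conormal $\xi$ close enough to $\xi_0$ satisfies
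\begin{equation}\label{eq:near}
|h_{\alpha_v}\xi|>3/4\qquad\text{for all }v\text{ at its base point with }|v|\leq r .
\end{equation}
By (F1), we can choose such a $\xi$ at a point $x$ whose leaf has no holonomy. Let $D$ be the open ball of radius $r$ about $x$ in this leaf. The leaf is complete, so $D$ is relatively compact, and each of its points is the endpoint of some $\alpha_v$ with $|v|<r$.

\medskip
\noindent\emph{Step 2: phase and amplitudes.} Let $\Psi:D\times T\to X$ be given by (F2). Define $\varphi(\Psi(y,z)):=\zeta\cdot z$, with $\zeta\in\R^\ell$ chosen so that $d_x\varphi=\xi$. Then $\nabla_\F\varphi=0$, and along $D$ the covector $d\varphi$ is the holonomy transport of $\xi$. By \eqref{eq:near}, $|d\varphi|>3/4$ on $D$.

Smoothing a function of the distance to $x$, we find $a_0\in C_c^\infty(D)$ with $0\leq a_0\leq1$, $a_0(x)=1$ and $|\nabla a_0|\leq2/r$. Put $a(\Psi(y,z)):=a_0(y)\tau(z)$, where $0\leq\tau\leq1$ is a cutoff with $\tau(0)=1$. If the support of $\tau$ is small enough, then
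\[
|\nabla_\F a|\leq3/r\quad\text{and}\quad|d\varphi|\geq1/2\qquad\text{on }\supp a .
\]
Finally, let $b$ be a smooth probability density supported near $x$, in a set where $a\geq1/2$ and $|d\varphi|\leq2$.

\medskip
\noindent\emph{Step 3: testing.} Let $u_\lambda:=ae^{\ii\lambda\varphi}$, and decompose $be^{-\ii\lambda\varphi}=\dv Y_\lambda+z_\lambda$ as in \eqref{eq:open}. By Lemma \ref{lem:osc}(i), $\limsup\lambda^{-s}(\|Y_\lambda\|_s+\|z_\lambda\|_s)\leq CC_0$. Since $Y_\lambda$ is tangent to $\F$ and $\nabla_\F\varphi=0$,
\[
\frac12\leq\int ab\,dm=-\int e^{\ii\lambda\varphi}\langle\nabla_\F a,Y_\lambda\rangle\,dm+\int u_\lambda z_\lambda\,dm .
\]
Apply Lemma \ref{lem:osc}(ii) to the components of $\nabla_\F a$. The modulus of the first term on the right has upper limit at most $C'/r$, with $C'$ independent of $r$. For the second term, the functionals $\lambda^su_\lambda$ are bounded in $(B^s)^*$, and they tend to zero on smooth functions by integration by parts. By density they tend to zero on all of $B^s$, and hence uniformly on bounded subsets of $Z$. So the second term tends to zero. We conclude that $1/2\leq C'/r$, which is false for large $r$.
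\end{proof}

Together with Lemma \ref{lem:linear}, Theorem \ref{thm:solve} shows that (i) implies (iii) in Theorem \ref{A}, and Theorem \ref{thm:converse} shows that (ii) implies (i). This proves Theorem \ref{A}. The following classical example marks the limit of the converse.

\begin{example}\label{ex:linear}
Let $\F$ be the linear foliation of $\mathbb T^n$ parallel to a proper subspace $V\neq0$. Its holonomy is isometric, so transport along $\F$ is not lossless of any order. Suppose, however, that the orthogonal projection $P_V$ satisfies $|P_Vq|\geq c|q|^{-\tau}$ for all nonzero $q\in\mathbb Z^n$. For a smooth $f$ of mean zero, the coefficients
\[
\hat Y(q)=\frac{\hat f(q)\,P_Vq}{2\pi\ii\,|P_Vq|^2}
\]
define a smooth tangent field with $\dv Y=f$. Thus smooth transport may exist without cocontraction, for arithmetic reasons and with a loss of derivatives.
\end{example}

\section{Moser problem}\label{sec:moser}

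The Moser problem asks for a diffeomorphism between two volumes, whereas the Kantorovich problem asks only for a plan. We now deduce from Theorem \ref{thm:solve} a criterion for each. The function $d_{\mathcal L}$, extended by $+\infty$ to pairs of points in different leaves, is Borel for every $C^1$ foliation \cite[Section 2]{LPR26}. So $\Pi_\F$ and $W_{2,\F}$ are defined without any hypothesis on the leaf space. A set is \emph{saturated} if it is a union of leaves.

\begin{theorem}\label{thm:moser}
Let $\F$ be cocontracting, and let $\mu,\nu$ be volumes. There is a leafwise diffeomorphism $g$ with $g_*\mu=\nu$ if and only if $\langle u,\mu\rangle=\langle u,\nu\rangle$ for every $u\in\I(\F)$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:homotopy}. Conversely, let $\rho_0,\rho_1$ be the densities of $\mu,\nu$. Theorem \ref{thm:solve} with $s=\infty$ gives $Y\in\mathfrak X(\F)$ with $\dv Y=\rho_0-\rho_1$. Let $\rho_t:=(1-t)\rho_0+t\rho_1$, and let $g_t$ be the isotopy generated by the smooth tangent fields $v_t:=Y/\rho_t$. Both $\rho_t$ and $g_{t*}\rho_0$ solve the continuity equation with velocity $v_t$ and initial value $\rho_0$. They therefore coincide, and $g_{1*}\mu=\nu$.
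\end{proof}

\begin{corollary}\label{cor:cost}
Let $\F$ be cocontracting. There is a subspace $\I_2\subset\I(\F)$ such that two volumes satisfy $W_{2,\F}(\mu,\nu)<+\infty$ if and only if every $u\in\I_2$ vanishes on $\nu-\mu$. Moreover, $\F$ has at most $\dim\I(\F)$ ergodic components.
\end{corollary}

\begin{proof}
Let $E$ be the set of $f\in C^\infty(X)$ for which there is a finite measure $\gamma$ on $X\times X$ with $\int d_{\mathcal L}^2\,d\gamma<+\infty$, whose marginals $\gamma_1,\gamma_2$ have bounded densities and satisfy $\gamma_2-\gamma_1=fm$. We may add such measures, scale them and exchange the two factors, so $E$ is a vector space.

We claim that $W_{2,\F}(\mu,\nu)<+\infty$ if and only if $\nu-\mu\in E$. A plan of finite cost is a measure of the required kind. Conversely, let $\gamma$ correspond to $\nu-\mu$, and put $\mu_t:=(1-t)\mu+t\nu$. Choose an integer $N$ with $\gamma_1\leq N\mu_t$ for all $t\in[0,1]$. Then
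\[
\gamma/N+(\operatorname{id},\operatorname{id})_*(\mu_t-\gamma_1/N)
\]
is a plan of finite cost from $\mu_t$ to $\mu_{t+1/N}$. We glue $N$ of these plans \cite[Chapter 1]{Vil09}, and the triangle inequality for $d_{\mathcal L}$ proves the claim.

Let $f$ be smooth and annihilated by $\I(\F)$. It has mean zero, so $(1+\varepsilon f)m$ is a volume for small $\varepsilon>0$. By Theorem \ref{thm:moser}, this volume is the image of $m$ under a leafwise diffeomorphism, which moves points a bounded distance in their leaves. Hence $f\in E$. Thus $E$ contains the annihilator of the finite-dimensional space $\I(\F)$, and so is the annihilator of a subspace $\I_2$ of it.

Finally, the indicator function of a saturated Borel set is a first integral. So there are at most $\dim\I(\F)$ disjoint saturated Borel sets of positive measure.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $\F$ be cocontracting. Every foliation $\F'$ sufficiently $C^\infty$-close to $\F$ is cocontracting and satisfies $\dim\I(\F')\leq\dim\I(\F)$.
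\end{proposition}

\begin{proof}
The first assertion is part of Proposition \ref{prop:parametrix}. Let $\F_j\to\F$ in $\mathcal U$, with $\dim\I(\F_j)\geq d$ for all $j$. We show that $\dim\I(\F)\geq d$. Fix $t>s_0$, so that the $L^2$ Sobolev space $H^t$ embeds in $B^{s_0}$. The operators $R_j$ given by Proposition \ref{prop:parametrix} are uniformly bounded from $H^t$ to $H^{t+1}$. For $u\in\I(\F_j)$ we have $\langle u,f\rangle=\langle u,R_jf\rangle$. Hence $u\in H^{-t}$, and
\[
\|u\|_{H^{-t}}\leq C\|u\|_{H^{-t-1}}
\]
with $C$ independent of $j$. Choose $d$ elements of $\I(\F_j)$ that are orthonormal in $H^{-t-1}$. By Rellich's theorem, along a subsequence they converge in $H^{-t-1}$ to an orthonormal family. Let $u=\lim u_j$ be one of these limits, and let $Y\in\mathfrak X(\F)$. The orthogonal projections $Y_j$ of $Y$ onto $T\F_j$ converge to $Y$ in $C^\infty$, so $\langle u,\dv Y\rangle=\lim\langle u_j,\dv Y_j\rangle=0$. Thus $u\in\I(\F)$.
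\end{proof}

This completes the proof of Theorem \ref{B}. For the foliations of \cite{LPR26}, the existence of a plan is decided by the masses of saturated sets. The next example shows that smooth transport can have obstructions of another kind.

\begin{example}\label{ex:singular}
Let $M$ be a closed connected surface with an area form, let $o\in M$, and let $\Gamma$ be the group of area-preserving diffeomorphisms that fix $o$. Each nonzero covector is shortened by an element of $\Gamma$, namely the time-one map of a Hamiltonian with a suitable saddle at the base point and support near it. By compactness, finitely many elements $g_1,\dots,g_N$ suffice for all covectors. The fundamental group of a closed orientable surface of genus $N$ maps onto the free group of rank $N$, and so acts on $M$ through $g_1,\dots,g_N$. The suspension $\F$ of this action is cocontracting, and $\I(\F)$ is identified with the distributions on $M$ invariant under all the $g_i$.

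This space has finite dimension. After adding finitely many elements of $\Gamma$ to the list, it therefore consists of the $\Gamma$-invariant distributions. These are constant on $M\setminus\{o\}$, so $\F$ is ergodic, and all volumes give the same mass to each saturated Borel set. But the Dirac mass at $o$ is $\Gamma$-invariant. It defines a first integral supported on a compact leaf, and so $\F$ does not have the Moser property.
\end{example}

\section{Expansion and perturbation}\label{sec:examples}

If one diffeomorphism shortens all covectors at a point, the decomposition in frequency directions is not needed. The operator $L$ can then be replaced by a Markov operator, and the classical argument for expanding maps rules out singular first integrals.

\begin{theorem}\label{thm:expanding}
Let $\F$ be expanding. Then $\I(\F)$ is spanned by the indicator functions of finitely many disjoint nonempty saturated open sets $U_1,\dots,U_d$. For volumes $\mu,\nu$, the following are equivalent.
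\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Pi_\F(\mu,\nu)\neq\varnothing$.
\item $\mu(U_i)=\nu(U_i)$ for every $i$.
\item A leafwise diffeomorphism carries $\mu$ to $\nu$.
\end{enumerate}
If $\F$ has a dense leaf, then $d=1$ and $\F$ has the Moser property.
\end{theorem}

\begin{proof}
\noindent\emph{Step 1: a Markov operator.} Given $x$, choose a leafwise diffeomorphism $g$ whose derivative expands $T_xX/T_x\F$, and put $y=g(x)$. Every endomorphism of $T_yX$ with image in $T_y\F$ is the linearization of a field in $\mathfrak X(\F)$ that vanishes at $y$. The exponentials of these endomorphisms generate the connected group of automorphisms that preserve $T_y\F$ with its orientation and induce the identity on the quotient. Composing $g$ with the corresponding flows, we can arrange that $d_xg$ respects the splitting $T\F\oplus T\F^\perp$ and expands both summands.

By compactness and composition, as in Lemma \ref{lem:finite}, there are a finite smooth partition of unity $(\beta_i)$ and leafwise diffeomorphisms $g_i$ with $\|(dg_i)^{-1}\|\leq1/2$ on $\supp\beta_i$. Define
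\[
L_0f:=\sum_i(g_i)_*(\beta_if).
\]
This operator preserves probability densities and does not increase $L^1$ norms. Moreover, $\langle u,L_0f\rangle=\langle u,f\rangle$ for $u\in\I(\F)$.

Let $r\geq1$, and let $J_i$ be the Jacobian of $g_i$. The term of order $r$ in $\nabla^r\bigl((g_i)_*(\beta_if)\bigr)\circ g_i$ is $\beta_iJ_i^{-1}\nabla^rf$, with $(dg_i)^{-1}$ inserted in each of its $r$ arguments. Changing variables and summing over $i$, we get
\[
\|\nabla^rL_0f\|_{L^1}\leq2^{-r}\|\nabla^rf\|_{L^1}+C\sum_{q<r}\|\nabla^qf\|_{L^1}
\leq\tfrac34\|\nabla^rf\|_{L^1}+C_r\|f\|_{L^1},
\]
where the second inequality follows by interpolation. Hence, for every smooth $f$,
\begin{equation}\label{eq:markov}
\limsup_{N\to\infty}\|\nabla^rL_0^Nf\|_{L^1}\leq4C_r\|f\|_{L^1}.
\end{equation}

\medskip
\noindent\emph{Step 2: first integrals are bounded.} Let $u\in\I(\F)$. For some $r$ we have $|\langle u,f\rangle|\leq C(\|\nabla^rf\|_{L^1}+\|f\|_{L^1})$. Applying this to $L_0^Nf$ and using \eqref{eq:markov} gives $|\langle u,f\rangle|\leq C'\|f\|_{L^1}$, so $u\in L^\infty$. Thus $\I(\F)$ is the algebra of bounded functions invariant under leafwise diffeomorphisms. It has finite dimension by Theorem \ref{thm:solve}. It is therefore spanned by the indicator functions of a measurable partition $A_1,\dots,A_d$ into sets of positive measure.

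\medskip
\noindent\emph{Step 3: the sets are open.} Fix $i$, and choose smooth probability densities $f_j$ with $\int_{A_i}f_j\,dm\to1$. Replacing $f_j$ by $L_0^{N_j}f_j$ does not change these integrals. By \eqref{eq:markov} with $r=n+2$, we may therefore assume that the $f_j$ are bounded in $C^1$. A subsequence converges uniformly to a continuous probability density $f$ with $\int_{A_i}f\,dm=1$. So the nonempty open set $\{f>0\}$ is contained in $A_i$ up to a null set.

Let $U_i$ be the largest open set with this property. It is invariant under leafwise diffeomorphisms, hence saturated. Its indicator function is then a first integral, which forces $U_i=A_i$ up to a null set. The open sets $U_i$ have null intersections, so they are disjoint.

Now (i) implies (ii) because the $U_i$ are saturated, (ii) implies (iii) by Theorem \ref{thm:moser}, and (iii) clearly implies (i). A dense leaf meets every $U_i$ and so lies in every $U_i$, which gives $d=1$.
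\end{proof}

A foliation with a smooth invariant transverse volume is never expanding, because the Jacobians of its holonomy are uniformly bounded. The next theorem shows that it can still be cocontracting and have the Moser property.

\begin{theorem}\label{thm:perturb}
Suppose that all leaves of $\F$ are dense and that a leaf $\mathcal L$ without holonomy has a handle. Then $\F$ is a $C^\infty$ limit of cocontracting foliations whose first integrals are constant. If $\ell\geq2$ and $\F$ has a smooth invariant transverse volume, these foliations can be chosen to have one too.
\end{theorem}

\begin{proof}
\noindent\emph{Step 1: a local model.} Let $T_r\subset\R^\ell$ be the open ball of radius $r$, let $e_1,\dots,e_\ell$ be the standard basis, and let $\delta:=1/(10\sqrt\ell)$. Choose a finite set $\mathcal A$ of symmetric matrices of norm at most $1$, and $\theta<1$, such that $\min_{A\in\mathcal A}|e^{-A}\zeta|\leq\theta|\zeta|$ for all $\zeta$. If $\ell=1$, take $\mathcal A=\{1\}$. If $\ell\geq2$, each $\zeta$ is fixed by a traceless symmetric matrix of norm $1$, so by compactness we can take all the matrices traceless.

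Let $Z_1,\dots,Z_N$ be compactly supported fields on $T_{10}$ whose restrictions to $T_9$ are the constant fields $\delta e_q$ and $\sqrt2\,\delta e_q$, for $1\leq q\leq\ell$, and the linear fields $z\mapsto Az$, for $A\in\mathcal A$. If $\ell\geq2$ we take them divergence free, by cutting off primitives of the associated closed $(\ell-1)$-forms. Let $\Gamma$ be the group generated by their time-one maps. It has two properties.

First, every covector over $T_1$ has arbitrarily short images over $T_1$. Indeed, one of the maps $e^A$ multiplies its length by at most $\theta$ and sends its base point into $T_3$. Translations by $\pm\delta e_q$, each reducing the modulus of one coordinate, bring the base point back into $T_1$ without changing the length. We then repeat the operation.

Second, every $\Gamma$-invariant distribution $u_0$ is constant on $T_1$. Indeed, a number $c\in\delta(\mathbb Z+\sqrt2\,\mathbb Z)$ with $|c|<\delta$ is a sum of terms $\pm\delta$ and $\pm\sqrt2\,\delta$, which can be ordered so that all partial sums lie in $(-2\delta,2\delta)$. Hence $u_0$ takes the same value on a test function supported in $T_1$ and on its translate by $ce_q$. These numbers $c$ are dense in $(-\delta,\delta)$, so $\partial_qu_0=0$ on $T_1$ for every $q$.

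\medskip
\noindent\emph{Step 2: many handles.} Take a handle in $\mathcal L$ and a loop crossing it once. Apply (F2) to a connected relatively compact neighborhood of their union. Being dense, $\mathcal L$ contains infinitely many slices of this product neighborhood. So it contains $N$ disjoint handles $S_1,\dots,S_N$, each crossed once by a loop that avoids the others. Let $D\subset\mathcal L$ be connected, open and relatively compact, and contain these handles and loops. Choose thin disjoint collars $K_i\cong S_i\times[-1,1]$ in $D$. The loops allow us to go around each collar, so $D_0:=D\setminus\bigcup_iK_i$ is connected.

By (F2) and a rescaling, there is a product neighborhood $D\times T_{10}$, which we regard as a subset of $X$. If $\F$ has an invariant transverse volume, we choose the transverse coordinates so that it is a constant multiple of Lebesgue measure. Fix $y_0\in D_0$.

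\medskip
\noindent\emph{Step 3: the perturbation.} Let $b\in C_c^\infty(-1,1)$ have integral $1$, and let $t$ be the collar coordinate. For an integer $j\geq1$, replace $T\F$ on each $K_i\times T_{10}$ by the plane field spanned by
\[
TS_i\qquad\text{and}\qquad\partial_t+j^{-1}b(t)Z_i(z).
\]
This plane field is integrable, and it agrees with $T\F$ outside a compact subset of the interior of $K_i\times T_{10}$. We obtain foliations $\F_j$ that converge to $\F$ in $C^\infty$. In the volume-preserving case the $Z_i$ are divergence free, so Lebesgue measure on the transversals $\{y\}\times T_{10}$ is still invariant, and $\F_j$ has a smooth invariant transverse volume.

A loop in $D$ based at $y_0$ that crosses $K_i$ once and avoids the other collars gives the holonomy map $\exp(\pm Z_i/j)$ of $\F_j$ on $\{y_0\}\times T_{10}$. Running through these loops $j$ times, we see that every element of $\Gamma$ is a holonomy map of $\F_j$.

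\medskip
\noindent\emph{Step 4: conclusion.} We claim that every leaf of $\F_j$ meets $\{y_0\}\times T_1$. Following the collar direction if necessary, we find a point $x$ of the leaf outside $\bigcup_iK_i\times T_{10}$. Since the leaves of $\F$ are dense, a path in a leaf of $\F$ joins $x$ to $\{y_0\}\times T_1$. Its intersection with the modified region is covered by finitely many subpaths, each lying in a slice $D\times\{z\}$ and having endpoints in $D_0\times\{z\}$. We replace each of them by a path in the connected set $D_0\times\{z\}$. The new path lies in a leaf of $\F_j$, which proves the claim.

Any conormal covector of $\F_j$ can thus be carried to $\{y_0\}\times T_1$, and then made arbitrarily short by the first property of $\Gamma$. So $\F_j$ is cocontracting. Let $u\in\I(\F_j)$. On $D_0\times T_{10}$ it is a distribution $u_0(z)$ invariant under holonomy, and by the second property $u_0$ equals a constant $c$ on $T_1$. The support of $u-c$ is saturated and does not meet $\{y_0\}\times T_1$. By the claim it is empty, so $u=c$.
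\end{proof}

Theorems \ref{thm:expanding} and \ref{thm:perturb} prove Theorem \ref{C}. We end with one illustration of each.

\begin{example}
Let $\F$ be the weak stable foliation of the geodesic flow of a closed hyperbolic manifold, or of the suspension of a hyperbolic toral automorphism. It is smooth and its leaves are dense. The linear holonomy along a forward orbit segment is the derivative of the flow on the unstable bundle, so $\F$ is expanding. By Theorem \ref{thm:expanding}, any two volumes are related by a smooth diffeomorphism that moves each point a bounded distance inside its own weak stable leaf. In particular, $W_{2,\F}$ is finite on all pairs of volumes.
\end{example}

\begin{example}
Let $M$ be a closed connected manifold of dimension $\ell\geq1$, and let $\F$ be the foliation of $\Sigma\times M$ by the closed orientable surfaces $\Sigma\times\{z\}$. By \cite{LPR26}, a foliated plan exists only between measures with the same marginal on $M$. Cover $M$ by the unit balls of finitely many charts modeled on $T_{10}$, and place the fields of Step 1 above in each chart. If the genus of $\Sigma$ is at least the total number of these fields, we can carry out Step 3 on $\Sigma\times M$, with one handle for each field. Every leaf of the resulting foliation $\F_j$ meets one of the unit balls, so $\F_j$ is cocontracting. Its first integrals correspond to distributions on $M$ that are constant on each unit ball, and hence constant.

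Thus $\F_j\to\F$ in $C^\infty$, and by Theorem \ref{B} each $\F_j$ has a neighborhood consisting of foliations with the Moser property. Along the product foliation the whole transverse marginal is conserved, while along these arbitrarily small perturbations the only invariant of a smooth volume is its total mass.
\end{example}

\end{document}
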